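\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\co}{\mathrm{c}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\mathsf{T}}
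\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A Moment-Constrained Rate--Distortion Bound for Integrated Sensing and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the rate--distortion bound (RDB) of Bakhshizadeh Mohajer, Dytso, Tuninetti, and Barletta for integrated sensing and communication (ISAC). The new converse uses the same waveform-dependent sensing information, but requires the test channel to reproduce chosen moments of the parameter and the echo. It holds for all standard Borel alphabets, channels, and losses, and is never weaker than the RDB. If the information is finite and the loss is bounded or a power of a norm, a model-independent sequence of moments makes it converge to the Bayes risk. For regular models under squared error, it equals the Bayesian Cram\'er--Rao bound (BCRB) plus a nonnegative rate--distortion term in every dimension. For positive real-analytic posteriors and finite information, this term vanishes only if the BCRB is exact. For smooth bi-Lipschitz echoes in Gaussian noise, priors of finite entropy and variance, and powers of seminorms, one moment suffices for first-order exactness at low noise. This holds uniformly over compact waveform sets, and hence along the entire ISAC boundary for inputs supported on such a set. For Nakagami target-response estimation, we obtain an explicit convex converse. It detects an error floor of rank-deficient waveforms that is invisible to every bound based on relabeling-invariant information measures.
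\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), a single transmission delivers data and probes the environment. This reuse of spectrum and hardware is one of the design goals of 6G networks~\cite{LiuJSAC}. It also couples the two tasks, because a waveform that carries many bits need not produce an informative echo.

The communication side of the resulting tradeoff is a mutual information. The sensing side is a Bayes risk, which can rarely be written down. An outer bound on the tradeoff is therefore only as accurate as the lower bound on the risk that enters it.

\subsection{Prior Work}
Ahmadipour \emph{et al.}~\cite{Ahmadipour} characterized the capacity--distortion tradeoff of memoryless state-dependent channels. Xiong \emph{et al.}~\cite{Xiong} studied a blockwise Gaussian model with the Bayesian Cram\'er--Rao bound (BCRB) as the sensing cost. Khan~\cite{Khan} recently determined the boundary for a given regular convex cost to second order in the coherence length. Our concern is how well the cost itself represents the Bayes risk.

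The rate--distortion bound (RDB) goes back to Goblick~\cite{Goblick} and was applied to ISAC in~\cite{LiuDRT}. The work closest to ours is that of Bakhshizadeh Mohajer, Dytso, Tuninetti, and Barletta~\cite{RDB}, who evaluate the distortion--rate function separately for each waveform. Their converse needs no regularity and becomes exact at high sensing noise. They prove that it dominates the BCRB for a scalar parameter, and leave the vector case open. Their low-noise result covers squared error when the parameter is observed directly in white Gaussian noise.

One way to sharpen the RDB is to replace mutual information by another information measure~\cite{ZZ73,CGZ,XR,EVG}. Proposition~\ref{prop:relabel} shows that this cannot remove its main defect for vector parameters. Merhav~\cite{Merhav} applies the Shannon lower bound to the posterior and notes its looseness for anisotropic posteriors. A second line of work uses the covariance inequality~\cite{WW}. Its weighted forms~\cite{BMZ,AT,Young} can be asymptotically tight, but they are designed for squared error.

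Several known ideas enter our argument. Reference posteriors appear in the variational bound of Barber and Agakov~\cite{BA}, and Dytso \emph{et al.}~\cite{DFZP} bound the minimum mean-squared error (MMSE) over a divergence ball around a Gaussian prior. Lemma~\ref{lem:ref} is modeled on Csisz\'ar's dual formula for the rate--distortion function~\cite{Csiszar}. Fixing an output marginal is familiar from output-constrained source coding~\cite{SLY}, and our zero-mean constraints play the role of the penalties in information relaxation~\cite{BSS}. The low-noise limits of the Bayes risk and of the mutual information are classical for smooth priors~\cite{IH,CB}. Our contribution is a nonasymptotic strengthening of the RDB that attains this limiting risk, together with the other tightness results below.

\subsection{Contributions and Outline}
The RDB lets the test channel spend the sensing information wherever it reduces the distortion most. We force the test channel to reproduce some known averages of the actual experiment. This uses up part of the information, and only the remainder can be allocated freely.
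\begin{itemize}
\item Section~\ref{sec:main} gives the moment-constrained RDB (Theorem~\ref{thm:main}) and its ISAC outer region (Theorem~\ref{thm:region}). They contain Theorems~1 and~2 of~\cite{RDB} as the case with no moments.
\item Section~\ref{sec:conv} proves convergence to the Bayes risk when the information is finite and the loss is bounded or a power of a norm (Theorem~\ref{thm:conv}).
\item Section~\ref{sec:bcrb} addresses the vector question of~\cite{RDB}. The RDB does not dominate the vector BCRB. The strengthened bound does so in every regular model, with an additional rate--distortion term (Theorem~\ref{thm:add}).
\item Section~\ref{sec:low} proves first-order exactness at low noise, uniformly over compact waveform sets, for smooth bi-Lipschitz echoes in Gaussian noise (Theorem~\ref{thm:low}). Direct observation in non-Gaussian noise is also covered. Both results assume a prior of finite entropy and variance and allow any power of a norm as the loss.
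\item Section~\ref{sec:nak} improves the Nakagami converse of~\cite{RDB}. With fewer communication receive antennas than transmit antennas, the gain at the maximum rate is unbounded as the sensing noise vanishes.
\end{itemize}

\subsection{Notation}
Information is measured in nats, and all alphabets are standard Borel spaces. We write $|\cdot|$ for the Euclidean norm, $\succeq$ for the semidefinite order, $\KL$ for relative entropy, and $G$ for a standard Gaussian vector independent of everything else. Primes mark quantities computed under a law $P'$. The ordinary distortion--rate function of $V$ is $D_{V,d}(r)$. For $V\in\R^n$ and squared error, the Shannon lower bound reads
\begin{equation}
D_{V,d}(r)\ge\frac{n}{2\pi\e}\,\e^{2(h(V)-r)/n}.
\label{eq:slb}
\end{equation}
Our bounds hold for each value of the conditioning variable. When we average them, we assume measurability in that variable; otherwise any measurable minorant may be used. Standard facts about relative entropy can be found in~\cite{PW}.

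\section{General ISAC Model and Main Converse}
\label{sec:main}
\subsection{System Model}
We use the block-memoryless model of~\cite{RDB}. In each block of $T$ channel uses, the transmitter sends a waveform $\bX$ that is independent of the sensing parameter $\bA\sim P_{\bA}$. The communication receiver observes $\bY_\co$ and its channel state $\bH_\co$. The sensing receiver knows $\bX$ and observes $\bY_\s$ through an arbitrary kernel $P_{\bY_\s|\bA,\bX}$, which absorbs any nuisance variables.

Fix a loss $d\ge0$. Let $D^\star(\bx)$ be the Bayes risk of estimating $\bA$ from $\bY_\s$ when $\bX=\bx$, and let
\begin{equation}
I_\s(\bx)\triangleq I(\bA;\bY_\s\mid\bX=\bx).
\end{equation}

\begin{definition}[ISAC regions]
Let $\mathcal F$ be the set of admissible input laws. For a nonnegative function $B$ of the waveform, $\cR[B]$ is the closed convex hull of all pairs $(R,D)$ such that, for some $P_\bX\in\mathcal F$,
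\begin{equation}
R\le\tfrac1T I(\bX;\bY_\co\mid\bH_\co),\qquad D\ge\E[B(\bX)].
\end{equation}
The capacity--distortion region is $\cC=\cR[D^\star]$.
\end{definition}

The outer region of~\cite[Thm.~2]{RDB} is $\cR[B_{\rm RDB}]$, where $B_{\rm RDB}(\bx)\triangleq D_{\bA,d}(I_\s(\bx))$.

\subsection{Moment-Constrained Rate--Distortion Converse}
Let $(V,W)$ have law $P$, and let $D^\star$ be the Bayes risk of estimating $V$ from $W$.

\begin{definition}[Moment-constrained distortion--rate function]
A \emph{test family} $\cT=(\cM,\cN)$ consists of two sets of $P$-integrable functions of $(v,w)$, with $\E[\psi(V,W)\mid W]=0$ for all $\psi\in\cN$. A law $P'$ of a triple $(V,W,C)$, with $C$ in the reproduction alphabet, is \emph{consistent} if these functions are $P'$-integrable and
\begin{align}
&P'_V=P_V,\qquad P'_W=P_W,\label{eq:c1}\\
&\E'[f(V,W)]=\E[f(V,W)],\quad f\in\cM,\label{eq:c2}\\
&\E'[\psi(V,W)\mid W,C]=0,\quad\psi\in\cN.\label{eq:c3}
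\end{align}
It is \emph{feasible at rate $r$} if also $I'(V;W,C)\le r$. We set
\begin{equation}
D_\cT(r)\triangleq\inf\{\E'[d(V,C)]:P'\text{ feasible at rate }r\}.
\label{eq:DT}
\end{equation}
\end{definition}

A feasible law may change the dependence between $V$ and $W$, and $C$ may reveal more about $V$ than $W$ does. Constraints \eqref{eq:c1}--\eqref{eq:c3} are linear in $P'$, and mutual information is convex in the channel. Thus~\eqref{eq:DT} is a convex program, and $D_\cT$ is convex and nonincreasing. Adding tests can only increase it.

\begin{theorem}[Moment-constrained conditional RDB]
\label{thm:main}
Let $(V,W,U)$ have any joint law. For each $u$, let $\cT_u$ be a test family for $P_{VW|U=u}$, and put $I_u=I(V;W\mid U=u)$. Every estimator $g$ satisfies
\begin{align}
\E[d(V,g(W,U))]&\ge\E_U\big[D_{\cT_u}(I_u)\big]\nonumber\\
&\ge\E_U\big[D_{V|U=u,d}(I_u)\big].
\label{eq:main}
\end{align}
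The second inequality is an equality when the families are empty.
\end{theorem}

\begin{proof}
Condition on $U=u$. With $C=g(W,u)$, the actual law of $(V,W,C)$ is consistent and has $I(V;W,C)=I_u$. This proves the first inequality. Every feasible law has source $P_{V|U=u}$ and $I'(V;C)\le I_u$, which proves the second. For empty families, any test channel from $V$ to $C$ with $I(V;C)\le I_u$ becomes feasible when $W$ is drawn independently of $(V,C)$.
\end{proof}

The last term in~\eqref{eq:main} is the bound of~\cite[Thm.~1]{RDB}. In both bounds, $I_u$ may be replaced by any upper bound on it.

\begin{rem}[Optimality for the given data]
Every feasible law defines an experiment with observation $(W,C)$. This experiment obeys \eqref{eq:c1}--\eqref{eq:c3}, carries at most $r$ nats, and has Bayes risk at most $\E'[d(V,C)]$. Hence no bound larger than $D_\cT(r)$ follows from these constraints alone.
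\end{rem}

\subsection{ISAC Outer Region}
Choose a test family $\cT_\bx$ for $(\bA,\bY_\s)$ given each waveform $\bx$, and define
\begin{equation}
B_\cT(\bx)\triangleq D_{\cT_\bx}(I_\s(\bx)).
\end{equation}

\begin{theorem}[ISAC region outer bound]
\label{thm:region}
For every choice of test families,
\begin{equation}
\cC\subseteq\cR[B_\cT]\subseteq\cR[B_{\rm RDB}].
\end{equation}
\end{theorem}

\begin{proof}
Since $\bA$ is independent of $\bX$, Theorem~\ref{thm:main} gives $D^\star(\bx)\ge B_\cT(\bx)\ge B_{\rm RDB}(\bx)$ for each waveform.
\end{proof}

The usefulness of these theorems depends on finding tests for which $D_\cT$ is both large and easy to bound. None of the tests chosen below requires the normalized posterior.

\section{Computable Specializations and Tightness}
\subsection{Reference-Posterior Relaxations}
Let $Q_w$ be a probability kernel from observations to parameters, regarded as an approximate posterior. Let $q(\cdot,w)$ be the density of its absolutely continuous part with respect to $P_V$.

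\begin{lemma}[Unspent information]
\label{lem:ref}
Suppose that $\ln q(V,W)$ has the same finite mean under $P$ and under every consistent law. For $I(V;W)\le r<\infty$, put
\begin{equation}
\Delta\triangleq r-\E[\ln q(V,W)].
\end{equation}
Then $\Delta\ge0$, and the following hold.
\begin{enumerate}
\item[(i)] If $\lambda>0$ and a measurable $\Lambda\ge0$ satisfy $\int\e^{-\lambda d(v,c)}Q_w(\dd v)\le\e^{-\Lambda(w)}$ for all $w,c$, then
\begin{equation}
D_\cT(r)\ge(\E[\Lambda(W)]-\Delta)/\lambda.
\label{eq:dual}
\end{equation}
\item[(ii)] If $d\le d_{\max}$, then $D_\cT(r)\ge D^\star-d_{\max}\sqrt{2\Delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a feasible $P'$, we have $P'_{V|W,C}\ll P_V$ almost surely, and
\begin{equation}
\E'\big[\KL(P'_{V|W,C}\|Q_W)\big]=I'(V;W,C)-\E'[\ln q]\le\Delta.
\label{eq:left}
\end{equation}
The law $P$ with a constant $C$ is feasible, so $\Delta\ge0$. The Donsker--Varadhan inequality gives
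\[
\lambda\E'[d(V,C)\mid W,C]\ge\Lambda(W)-\KL(P'_{V|W,C}\|Q_W).
\]
Averaging and using $P'_W=P_W$ proves (i).

For (ii), let $P''=P_{VW}P'_{C|W}$. This law is also feasible and has the same $(W,C)$-marginal as $P'$. By~\eqref{eq:left} and Pinsker's inequality, both laws are within $\sqrt{\Delta/2}$ of $P'_{WC}Q_W$ in total variation. Under $P''$, the variable $C$ is a randomized estimator in the actual experiment, so its risk is at least $D^\star$.
\end{proof}

A Gaussian reference gives a bound that needs one moment.

\begin{corollary}[Gaussian reference]
\label{cor:gauss}
Let $V\in\R^n$ have finite entropy. Let $d(v,c)=\ell(v-c)$, where $\ell$ is even and has convex sublevel sets. Choose an estimator $\bar v(w)$ and matrices $\bK(w)\succ0$ with $\ln\det\bK(W)$ integrable. Suppose that $\cM$ contains
\begin{equation}
f(v,w)=(v-\bar v(w))^\tp\bK(w)^{-1}(v-\bar v(w)).
\label{eq:f}
\end{equation}
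Put $\mu_j=\E[\ell(\bK(W)^{1/2}G)^j]$ and assume $\mu_2<\infty$. Then, for $I(V;W)\le r<\infty$,
\begin{equation}
D_\cT(r)\ge\mu_1-\sqrt{2\mu_2\Delta},
\label{eq:gauss}
\end{equation}
where
\begin{equation}
\Delta=r-h(V)+\tfrac12\E[\ln\det(2\pi\bK(W))+f(V,W)].
\label{eq:Delta}
\end{equation}
\end{corollary}

\begin{proof}
Let $Q_w$ be Gaussian with mean $\bar v(w)$ and covariance $\bK(w)$. Then $\ln q$ is $-f/2$ plus integrable functions of $v$ alone and of $w$ alone, so Lemma~\ref{lem:ref} applies.

By Anderson's inequality~\cite{Anderson}, translating a symmetric convex set cannot increase its centered Gaussian measure. We may thus take $\Lambda(w)=-\ln\E[\e^{-\lambda\ell(\bK(w)^{1/2}G)}]$. The inequalities $-\ln y\ge1-y$ and $1-\e^{-t}\ge t-t^2/2$ for $t\ge0$ give $\E[\Lambda(W)]\ge\lambda\mu_1-\lambda^2\mu_2/2$. Optimizing~\eqref{eq:dual} over $\lambda$ proves~\eqref{eq:gauss}.
\end{proof}

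If $(V,W)$ is jointly Gaussian with a nondegenerate posterior, the posterior mean and covariance give $\Delta=0$ at $r=I(V;W)$. The bound is then exact for each of these losses.

\subsection{Convergence to the Bayes Risk}
\label{sec:conv}
Fix nested finite partitions of the alphabets of $V$ and $W$ that generate their $\sigma$-algebras. Let $[V]_k$ and $[W]_k$ be the cells at level $k$. Let $\cT_k$ have empty $\cN$, and let its $\cM$ consist of the indicators of products of level-$k$ cells. These functions depend on neither the prior, the channel, nor the loss.

\begin{theorem}[Convergence]
\label{thm:conv}
Suppose that $I=I(V;W)<\infty$, and put $I_k=I([V]_k;[W]_k)$. If $d\le d_{\max}$, then
\begin{equation}
0\le D^\star-D_{\cT_k}(I)\le d_{\max}\sqrt{2(I-I_k)}.
\label{eq:conv}
\end{equation}
Moreover, $D_{\cT_k}(I)\uparrow D^\star$ if $d$ is bounded, or if $d(v,c)=\|v-c\|^p$ for a norm on $\R^n$ and some $p>0$.
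\end{theorem}

\begin{proof}
On each product of cells with positive marginal probabilities, let $q$ be its probability under $P$ divided by its probability under $P_VP_W$. Then $\int q(v,w)P_V(\dd v)=1$ almost surely, and $\ln q$ has mean $I_k$ under every consistent law. Lemma~\ref{lem:ref}(ii) gives~\eqref{eq:conv}, and $I_k\uparrow I$ because the partitions are generating. The unbounded case is treated in Appendix~\ref{app:trunc}.
\end{proof}

Under these assumptions, finitely many moments improve the RDB strictly unless it is already exact. If the input alphabet is finite, $d$ is bounded, and every $I_\s(\bx)$ is finite, then~\eqref{eq:conv} is uniform in $\bx$. In that case there are $\epsilon_k\to0$ such that $(R,D)\in\cR[B_{\cT_k}]$ implies $(R,D+\epsilon_k)\in\cC$.

\subsection{Comparison with the Bayesian Cram\'er--Rao Bound}
\label{sec:bcrb}
In this subsection, $V\in\R^n$ is square integrable and $d(v,c)=|v-c|^2$. The scalar ordering in~\cite[Prop.~2]{RDB} does not extend to vectors. For example, let $V$ be standard Gaussian in $\R^2$ and $W=V_1+\sigma G$. The BCRB exceeds $1$, while the RDB equals $2(1+\sigma^{-2})^{-1/2}$ and tends to zero with $\sigma$.

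To repair this, take any square-integrable vector $\psi(V,W)$ with $\E[\psi\mid W]=0$ and nonsingular $\bJ=\E[\psi\psi^\tp]$. Define
\begin{equation}
\bS=\E[V\psi^\tp],\qquad\tau(v,w)=v-\bS\bJ^{-1}\psi(v,w).
\end{equation}
The quantity $\tr(\bS\bJ^{-1}\bS^\tp)$ is the general bound of Weinstein and Weiss~\cite{WW}.

Call the model \emph{regular} if the posterior density is weakly differentiable on $\R^n$ and its score $\psi=\nabla_v\ln p(V,W)$ is square integrable. Integration by parts then gives $\E[\psi\mid W]=0$ and $\bS=-\bI$. The bound above becomes the BCRB, $\tr(\bJ^{-1})$.

\begin{theorem}[Additive improvement of the BCRB]
\label{thm:add}
Suppose that $\cN$ contains the entries of $\psi$, and $\cM$ those of $\psi\psi^\tp$ and $v\psi^\tp$. Then
\begin{equation}
D_\cT(r)=\tr(\bS\bJ^{-1}\bS^\tp)+\rho(r),
\label{eq:add}
\end{equation}
where $\rho(r)\ge0$ is the infimum of $\E'|\tau(V,W)-C|^2$ over the laws feasible at rate $r$. Moreover:
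\begin{enumerate}
\item[(i)] If $\tau(v,w)=t(v)+u(w)$, then $\rho(r)\ge D_{t(V),d}(r)$.
\item[(ii)] If $r<\infty$, and the image of $P_V$ under $\tau(\cdot,w)$ has no atoms for all $w$ in a set of positive probability, then $\rho(r)>0$.
\item[(iii)] Let $\psi$ be the score of a regular model with $I(V;W)<\infty$ whose posterior densities are positive and real analytic on $\R^n$. Then $D_\cT(I(V;W))$ strictly exceeds the BCRB unless the BCRB equals the MMSE.
\end{enumerate}
\end{theorem}

\begin{proof}
Under a feasible $P'$, both $V$ and $\tau$ are square integrable. If $C$ is not, both objectives are infinite. Otherwise, \eqref{eq:c2} gives $\E'[\tau\psi^\tp]=\bS-\bS\bJ^{-1}\bJ=0$, and \eqref{eq:c3} gives $\E'[C\psi^\tp]=0$. The two terms of
\[
V-C=\bS\bJ^{-1}\psi+(\tau-C)
\]
are therefore orthogonal, which proves~\eqref{eq:add}.

For (i), regard $C-u(W)$ as a reproduction of $t(V)$. By data processing, its mutual information with $t(V)$ is at most $r$.

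For (ii), let $\mathcal W_1$ be the given set and $\eta>0$ its probability. Put
\[
\beta(\epsilon)=\E\Big[\mathbf 1_{\mathcal W_1}(W)\sup_cP_V\{v:|\tau(v,W)-c|<\epsilon\}\Big].
\]
The absence of atoms and dominated convergence give $\beta(\epsilon)\to0$ as $\epsilon\to0$. The event $\{W\in\mathcal W_1,\ |\tau-C|<\epsilon\}$ has probability at most $\beta(\epsilon)$ under $P_VP'_{WC}$. By data processing for its indicator, its probability under $P'$ is at most $(r+\ln2)/\ln(1/\beta(\epsilon))$. Hence, for small $\epsilon$,
\begin{equation}
\rho(r)\ge\epsilon^2\left[\eta-\frac{r+\ln2}{\ln(1/\beta(\epsilon))}\right]>0.
\end{equation}

For (iii), each map $\tau(\cdot,w)$ is real analytic. It is thus either constant or has level sets of Lebesgue measure zero. If it is nonconstant with positive probability, (ii) applies. Otherwise $\tau$ is a function of $W$, and this estimator has risk $\E|\bJ^{-1}\psi|^2=\tr(\bJ^{-1})$.
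\end{proof}

For linear sensing, the extra term needs only the prior, the channel matrix, and the mutual information.

\begin{corollary}[Linear Gaussian sensing]
\label{cor:lin}
Let $W=\bH V+\sigma G$, where $V$ has a weakly differentiable density $p_V$ with finite Fisher information matrix $\bJ_0$. Put $\bJ=\bJ_0+\sigma^{-2}\bH^\tp\bH$ and $\xi=\bJ_0V+\nabla\ln p_V(V)$. With the score tests,
\begin{align}
D_\cT(r)&\ge\tr(\bJ^{-1})+D_{\bJ^{-1}\xi,d}(r)\label{eq:lin1}\\
&\ge\tr(\bJ^{-1})+\frac{n\,\e^{2(h(\xi)-r)/n}}{2\pi\e\det(\bJ)^{2/n}}.\label{eq:lin2}
\end{align}
\end{corollary}

\begin{proof}
The score is $\nabla\ln p_V(V)+\sigma^{-2}\bH^\tp(W-\bH V)$, so $\tau=\bJ^{-1}\xi+\sigma^{-2}\bJ^{-1}\bH^\tp W$. Apply Theorem~\ref{thm:add}(i) and~\eqref{eq:slb}.
\end{proof}

For a Gaussian prior, $\xi$ is constant and the first term is exact. For $\bH=0$ and $r=0$, the right side of~\eqref{eq:lin1} is exact for every prior in the corollary, since $\mathrm{Cov}(\bJ_0^{-1}\xi)=\mathrm{Cov}(V)-\bJ_0^{-1}$.

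\subsection{Low-Sensing-Noise Behavior}
\label{sec:low}
Consider $\bY_\s=g_\bx(\bA)+\sigma Z$ with standard Gaussian $Z\in\R^k$, under the following assumptions.
\begin{enumerate}
\item[(A1)] $\bA\in\R^n$ has finite entropy and second moment, and lies almost surely in an open set $\Omega$.
\item[(A2)] The waveform lies in a compact metric space $\mathcal X_0$. The map $g_\bx(a)$ and its Jacobian $\nabla g_\bx(a)$ are continuous on $\mathcal X_0\times\R^n$, and the Jacobian has operator norm at most $L_1$.
\item[(A3)] For some $L_0>0$, all $\bx\in\mathcal X_0$, and all $a,a'\in\overline\Omega$, we have $|g_\bx(a)-g_\bx(a')|\ge L_0|a-a'|$.
\end{enumerate}
The prior density need not be continuous or bounded. Put $\bJ_\bx(a)=\nabla g_\bx(a)^\tp\nabla g_\bx(a)$, and let $\bar a(y)$ be a measurable minimizer of $|y-g_\bx(a)|$ over $\overline\Omega$. Let $\cT_\bx$ consist of the single moment~\eqref{eq:f}, with $\bar v=\bar a$ and $\bK=\sigma^2\bJ_\bx(\bar a)^{-1}$.

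\begin{theorem}[First-order exactness]
\label{thm:low}
Assume (A1)--(A3), and let $d(a,c)=\|a-c\|^p$ for a nonzero seminorm and some $p>0$. Then, uniformly in $\bx\in\mathcal X_0$,
\begin{equation}
\lim_{\sigma\to0}\frac{B_\cT(\bx)}{\sigma^p}
=\lim_{\sigma\to0}\frac{D^\star(\bx)}{\sigma^p}
=\E\|\bJ_\bx(\bA)^{-1/2}G\|^p.
\label{eq:low}
\end{equation}
Consequently, there are $\epsilon_\sigma\to0$ such that, for every communication channel and every set $\mathcal F$ of laws on $\mathcal X_0$,
\begin{equation}
(R,D)\in\cR[B_\cT]\ \Longrightarrow\ (R,(1+\epsilon_\sigma)D)\in\cC.
\label{eq:lowregion}
\end{equation}
For squared error, the limit in~\eqref{eq:low} is $\E\tr(\bJ_\bx(\bA)^{-1})$, whereas
\begin{equation}
\lim_{\sigma\to0}\frac{B_{\rm RDB}(\bx)}{\sigma^2}=n\exp\Big(-\frac1n\E\ln\det\bJ_\bx(\bA)\Big).
\label{eq:lowRDB}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:low}.
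\end{proof}

By the arithmetic--geometric mean inequality, the RDB has the correct constant only when $\bJ_\bx(\bA)$ is almost surely a fixed multiple of the identity.

\begin{rem}[Angle estimation]
The loss can be unbounded even for a scalar parameter. Consider a point target of known nonzero gain, seen through the half-wavelength arrays of~\cite{RDB} with at least two antennas at each end. Let $\bx\bx^\dagger$ be a positive multiple of the identity, and let the angle be uniform on $(-\theta_0,\theta_0)$ with $\theta_0<\pi/2$. Assumptions (A1)--(A3) hold, and $\bJ_\bx(\theta)=\gamma\cos^2\theta$ for a constant $\gamma>0$. Under squared error, \eqref{eq:low} equals $\tan(\theta_0)/(\gamma\theta_0)$, which diverges as $\theta_0\to\pi/2$. The limit~\eqref{eq:lowRDB} stays below $4/\gamma$. The standard BCRB does not apply to this prior.
\end{rem}

For direct observations, the noise need not be Gaussian. The relevant distortion--rate function is then that of the noise.

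\begin{prop}[Non-Gaussian noise]
\label{prop:noise}
Let $W=V+\sigma Z$, where $V,Z\in\R^n$ are independent and have finite entropies and second moments. Let $d(v,c)=\|v-c\|^p$ for a norm and some $p>0$, with $\E\|Z\|^p<\infty$. If $\cM$ contains all bounded measurable functions of $w-v$, then
\begin{equation}
D_\cT(I(V;W))\ge\sigma^pD_{Z,d}\big(h(W)-h(V)\big).
\label{eq:noise}
\end{equation}
After division by $\sigma^p$, both sides and the Bayes risk converge to $\inf_b\E\|Z-b\|^p$ as $\sigma\to0$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\section{Nakagami Target-Response Estimation}
\label{sec:nak}
\subsection{ISAC Model}
Following~\cite[Sec.~V]{RDB}, let $\bY_\star=\bH_\star\bX+\mathbf Z_\star$ for $\star\in\{\s,\co\}$. Here $\bX\in\mathbb C^{M\times T}$, $\bH_\star\in\mathbb C^{N_\star\times M}$, and the noise entries are i.i.d. circular Gaussian with variance $\sigma_\star^2$. The two channel matrices are independent and have i.i.d. circular Nakagami entries. Those of $\bA=\bH_\s$ have density proportional to $|z|^{2m-2}\e^{-m|z|^2/\omega}$, with $m\ge1/2$. The loss is the squared Frobenius error.

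The transmitter knows $\bH_\co$, and $\bQ(\bH_\co)=\E[\bX\bX^\dagger\mid\bH_\co]$ must have trace at most $MTP_0$. Write $\cC_{\rm N}$ for the resulting capacity--distortion region. Put
\begin{equation}
\gamma_m=\frac{\Gamma'(m)}{\Gamma(m)},\qquad
\kappa=\frac{\Gamma(m)}{m}\,\e^{(m-1)(1-\gamma_m)}.
\end{equation}
We use three facts from~\cite[Sec.~V]{RDB}. Each entry of $\bA$ has entropy $\ln(\pi\e\kappa\omega)$. For $m\ge1$, its Fisher information matrix in real coordinates is $(2m/\omega)\bI_2$. Finally,
\begin{equation}
I_\s(\bx)\le N_\s\ln\det(\bI+\omega\bx\bx^\dagger/\sigma_\s^2).
\label{eq:Iup}
\end{equation}

\subsection{Moment-Constrained Sensing Bounds}
Let $\cM$ contain all products of two real coordinates of $(\bA,\bY_\s)$. For $m\ge1$, add the score tests of Theorem~\ref{thm:add}.

Put $l(s)=\omega/(1+\omega s)$. Put $b(s)=\omega/(m+\omega s)$ if $m\ge1$, and $b(s)=0$ otherwise. For $\theta>0$, define
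\begin{equation}
\phi_\theta(s)=\min_{b(s)\le y\le l(s)}\Big\{y-\theta\ln\frac{y}{\kappa\,l(s)}\Big\}.
\end{equation}
The minimizer is the point of $[b(s),l(s)]$ nearest to $\theta$. If $s_1,\ldots,s_M$ are the eigenvalues of $\bQ/\sigma_\s^2$, set
\begin{equation}
F_1(\bQ)=N_\s\sup_{\theta>0}\sum_{i=1}^M\phi_\theta(s_i).
\end{equation}
For $m>1$, set also
\begin{align}
F_2(\bQ)={}&N_\s\sum_{i=1}^Mb(s_i)+MN_\s\kappa\omega(m-1)^2\e^{-2\gamma_m}\nonumber\\
&\times\prod_{i=1}^M\Big[\Big(1+\frac{\omega s_i}{m}\Big)^2(1+\omega s_i)\Big]^{-1/M}.
\end{align}
Let $F=\max\{F_1,F_2\}$ for $m>1$, and $F=F_1$ otherwise.

\begin{prop}[Explicit MMSE lower bound]
\label{prop:nak}
The function $F$ is convex, and $B_\cT(\bx)\ge F(\bx\bx^\dagger)$. It satisfies
\begin{equation}
F(\bQ)\ge N_\s\max\Big\{M\kappa\prod_il(s_i)^{1/M},\ \sum_ib(s_i)\Big\}.
\label{eq:old}
\end{equation}
If $\bQ$ has at least $\nu\ge1$ zero eigenvalues, then for every $\sigma_\s$,
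\begin{equation}
F(\bQ)\ge N_\s\,\nu\,\omega\,\kappa^{M/\nu}.
\label{eq:floor}
\end{equation}
\end{prop}

\begin{proof}
See Appendix~\ref{app:nak}.
\end{proof}

The two terms in~\eqref{eq:old} are the RDB- and BCRB-based bounds of~\cite{RDB}. For $m>1$, $F_2$ strictly exceeds the BCRB at every waveform. For $m=1$, $F$ equals the MMSE. We do not claim that it is exact for other values of $m$. The water-filling in $F_1$ is akin to the Gaussian comparison of Binia, Zakai, and Ziv~\cite{BZZ}, and~\eqref{eq:floor} has the form of the noiseless entropy bound of Guo and Davies~\cite{GD}.

\subsection{Covariance-Based ISAC Converse}
Define
\begin{equation}
\overline R(\bQ)=\E\ln\det\Big(\bI+\frac{\bH_\co\bQ(\bH_\co)\bH_\co^\dagger}{T\sigma_\co^2}\Big),
\end{equation}
and let $R_{\max}$ be its maximum over admissible maps $\bQ(\cdot)$.

\begin{theorem}[Covariance-based Nakagami converse]
\label{thm:nak}
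The region $\cC_{\rm N}$ lies in the closure of
\begin{equation}
\bigcup_{\bQ(\cdot)}\big\{(R,D):R\le\overline R(\bQ),\ D\ge\E[F(\bQ(\bH_\co))]\big\},
\label{eq:nakregion}
\end{equation}
and this closure lies in the outer region of~\cite[Thm.~5]{RDB}. If $N_\co<M$, each of its points with $R=R_{\max}$ satisfies
\begin{equation}
D\ge N_\s(M-N_\co)\,\omega\,\kappa^{M/(M-N_\co)}
\end{equation}
for every $\sigma_\s$. In contrast, the region of~\cite{RDB} contains points $(R_{\max},D)$ with $D\to0$ as $\sigma_\s\to0$.
\end{theorem}

\begin{proof}
The rate bound $R\le\overline R(\bQ)$ is~\cite[Prop.~7]{RDB}. Proposition~\ref{prop:nak} and Jensen's inequality give the distortion bound. The set~\eqref{eq:nakregion} is convex because $\overline R$ is concave and $F$ is convex. The second inclusion follows from~\eqref{eq:old}.

Now let $\overline R(\bQ_j)\to R_{\max}$. Along a subsequence, the conditional rate tends to its maximum for almost every $\bH_\co$. Every limit point of $\bQ_j(\bH_\co)$ is then a rate maximizer. A maximizer puts no power outside the row space of $\bH_\co$, so it has rank at most $N_\co$. Since $F$ is lower semicontinuous, \eqref{eq:floor} and Fatou's lemma give the stated floor.

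The region of~\cite{RDB} uses the first term of~\eqref{eq:old}. At the rate-maximizing map, its mean tends to zero by dominated convergence.
\end{proof}

\subsection{Comparison with Information-Measure Bounds}
Call a lower bound on the MMSE \emph{relabeling invariant} if it is valid for every channel and takes the same value at $(\chi(V),W)$ as at $(V,W)$. Here $\chi$ is any $P_V$-preserving bijection, up to null sets. This covers every bound that depends on the channel only through $f$-informations, Sibson informations, or the law of the information density.

\begin{prop}[Limit of relabeling-invariant bounds]
\label{prop:relabel}
In the Nakagami model, fix any waveform $\bx\ne0$. Every nonnegative relabeling-invariant bound tends to zero as $\sigma_\s\to0$.
\end{prop}

\begin{proof}
Given $\epsilon>0$, choose a finite quantizer of $\bA$ with cells $\mathcal B_j$ of positive probability, reproduction points $c_j$, and mean-squared error at most $\epsilon$. Some real coordinate of $\bA\bx$ is a nonzero linear function $t(\bA)$, which has a continuous law. Split $\R$ into intervals $\mathcal I_j$ with $P(t(\bA)\in\mathcal I_j)=P(\bA\in\mathcal B_j)$.

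Nonatomic standard Borel measure spaces of equal finite mass are isomorphic~\cite[Thm.~17.41]{Kechris}. Hence some $P_\bA$-preserving $\chi$ maps $t^{-1}(\mathcal I_j)$ onto $\mathcal B_j$ for each $j$. The receiver identifies $j$ from the noisy coordinate with probability tending to one, and outputs $c_j$. The MMSE of $\chi(\bA)$ therefore has limit superior at most $\epsilon$, and so does the bound.
\end{proof}

For nonzero waveforms of rank less than $M$, the ratio of~\eqref{eq:floor} to each such bound is thus unbounded.

The gain is also visible at finite noise. Take $M=16$, $N_\s=4$, $T=64$, $\omega=1$, and $P_0/\sigma_\s^2=24$~dB, as in~\cite{RDB}. Let $m=1/2$, so that $\kappa\approx0.8055$ and the BCRB is trivial. Consider a waveform that splits the energy $MTP_0$ equally between two orthogonal directions. The explicit bound of~\cite{RDB} is about $11.8$, while~\eqref{eq:floor} is about $43.7$. The best linear estimator achieves about $56.0$.

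\section{Conclusion}
Constraining the test channel by moments strengthens the RDB without narrowing its scope. Under the assumptions stated above, cell probabilities recover the Bayes risk in the limit, score moments add a rate--distortion term to the vector BCRB, and one quadratic moment determines the low-noise ISAC boundary to first order. We have not treated low-noise exactness uniformly over waveforms that approach non-identifiability. Choosing the best few moments at moderate noise also remains open.

\appendices
\section{Unbounded Losses in Theorem~\ref{thm:conv}}
\label{app:trunc}
\begin{lemma}[Truncation]
\label{lem:trunc}
For a random vector $Z\in\R^n$, a norm, and $p>0$,
\[
\inf_b\E\min\{\|Z-b\|^p,t\}\ \uparrow\ \inf_b\E\|Z-b\|^p\quad\text{as }t\to\infty.
\]
\end{lemma}

\begin{proof}
Let $\alpha$ be the limit of the left side, which we may assume finite. For $t\ge1$, choose $b_t$ with truncated risk at most $\alpha+1/t$. Choose $z_0$ with $P(\|Z\|\le z_0)\ge1/2$. Then $\min\{(\|b_t\|-z_0)_+^p,t\}\le2\alpha+2$, so $b_t$ stays bounded as $t\to\infty$. If $b$ is a limit point, Fatou's lemma gives $\E\|Z-b\|^p\le\alpha$.
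\end{proof}

Apply the lemma to each posterior. By monotone convergence, the Bayes risk for the loss $\min\{d,t\}$ increases to $D^\star$. The bounded case of Theorem~\ref{thm:conv} shows that $\lim_kD_{\cT_k}(I)$ is at least this truncated risk for every $t$. It therefore equals $D^\star$.

\section{Proofs of Low-Noise Tightness}
\subsection{Proof of Theorem~\ref{thm:low}}
\label{app:low}
Assumptions (A2) and (A3) give $L_0^2\bI\preceq\bJ_\bx(a)\preceq L_1^2\bI$ on $\overline\Omega$. The right side of~\eqref{eq:low} is therefore positive and continuous in $\bx$. By compactness, it suffices to prove~\eqref{eq:low} along arbitrary sequences $\bx_j\to\bx$ and $\sigma_j\to0$.

Write $\bJ=\bJ_\bx(\bA)$ and $\bH=\nabla g_\bx(\bA)$, and let $\Pi$ be the orthogonal projection onto the range of $\bH$. Then $\E|\Pi Z|^2=n$. Put
\[
\delta_j(u)=\frac{g_{\bx_j}(\bA+\sigma_ju)-g_{\bx_j}(\bA)}{\sigma_j}.
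\]
We have $|\delta_j(u)|\le L_1|u|$, and $\delta_j(u)\to\bH u$ uniformly on bounded sets.

\emph{Step 1: the least-squares estimator.} Let $u_j=(\bar a-\bA)/\sigma_j$. The definition of $\bar a$ and (A3) give $|u_j|\le2|Z|/L_0$. The vector $u_j$ minimizes $|Z-\delta_j(u)|$ over a set that eventually contains any fixed ball, because $\bA\in\Omega$. The limiting problem has a unique minimizer, so
\[
u_j\to\bJ^{-1}\bH^\tp Z\quad\text{almost surely}.
\]
Given $\bA$, this limit has the law of $\bJ^{-1/2}G$. Also $\bJ_{\bx_j}(\bar a)\to\bJ$ almost surely. Dominated convergence now gives
\begin{align}
\sigma_j^{-p}\E\|\bar a-\bA\|^p&\to\E\|\bJ^{-1/2}G\|^p,\label{eq:ach}\\
\sigma_j^{-ip}\mu_i&\to\E\|\bJ^{-1/2}G\|^{ip},\quad i=1,2.\label{eq:mu}
\end{align}
It also gives $\E[f]\to n$ and $\E\ln\det\bJ_{\bx_j}(\bar a)\to\E\ln\det\bJ$. Thus~\eqref{eq:Delta}, at $r=I_\s(\bx_j)$, becomes
\begin{align}
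\Delta_j={}&I_\s(\bx_j)+n\ln\sigma_j-h(\bA)\nonumber\\
&+\tfrac n2\ln(2\pi\e)-\tfrac12\E\ln\det\bJ+o(1).
\label{eq:Dj}
\end{align}

\emph{Step 2: the sensing information.} Fix $\epsilon>0$. By (A1), $P_\bA$ has finite relative entropy with respect to the standard Gaussian law. The Donsker--Varadhan formula over bounded continuous functions therefore gives a probability density $\tilde p(a)\propto\e^{\varphi(a)-|a|^2/2}$, with $\varphi$ bounded and continuous, such that
\[
-\E\ln\tilde p(\bA)\le h(\bA)+\epsilon.
\]
Let $\tilde p_j(y)$ be the echo density when the parameter has density $\tilde p$. A change of variables gives $\tilde p_j(\bY_\s)/p(\bY_\s\mid\bA)=\sigma_j^n\Xi_j$, where
\[
\Xi_j=\int\tilde p(\bA+\sigma_ju)\,\e^{Z^\tp\delta_j(u)-|\delta_j(u)|^2/2}\,\dd u.
\]
Mutual information is at most the mean log-likelihood ratio against any output density. Hence
\[
I_\s(\bx_j)+n\ln\sigma_j\le-\E\ln\Xi_j.
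\]
Fatou's lemma and a Gaussian integral give
\[
\liminf_j\Xi_j\ge\tilde p(\bA)(2\pi)^{n/2}\det(\bJ)^{-1/2}\e^{|\Pi Z|^2/2}.
\]
Restricting the integral to $|u|\le1$ shows that $\ln\Xi_j\ge-c_0(1+|\bA|^2+|Z|)$ for $\sigma_j\le1$, with a constant $c_0$. This minorant is integrable. In particular $I_\s(\bx_j)$ is finite, and a second use of Fatou's lemma yields
\begin{align*}
\limsup_j\,[I_\s(\bx_j)+n\ln\sigma_j]\le{}&h(\bA)+\epsilon-\tfrac n2\ln(2\pi\e)\\
&+\tfrac12\E\ln\det\bJ.
\end{align*}
By~\eqref{eq:Dj}, $\limsup_j\Delta_j\le\epsilon$. Since $\Delta_j\ge0$ and $\epsilon$ is arbitrary, $\Delta_j\to0$.

\emph{Step 3: conclusion.} Corollary~\ref{cor:gauss} and Theorem~\ref{thm:main} give
\[
\mu_1-\sqrt{2\mu_2\Delta_j}\le B_\cT(\bx_j)\le D^\star(\bx_j)\le\E\|\bar a-\bA\|^p.
\]
Together with~\eqref{eq:ach} and~\eqref{eq:mu}, this proves~\eqref{eq:low}. The limit is bounded away from zero on $\mathcal X_0$, so $D^\star\le(1+\epsilon_\sigma)B_\cT$ uniformly. This proves~\eqref{eq:lowregion}.

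Finally, \eqref{eq:Dj} with $\Delta_j\to0$ determines $I_\s$ up to $o(1)$. For sources of finite entropy and second moment, the ratio of the two sides of~\eqref{eq:slb} tends to one as $r\to\infty$~\cite{LZ}. Substituting $r=I_\s$ gives~\eqref{eq:lowRDB}.

\subsection{Proof of Proposition~\ref{prop:noise}}
\label{app:noise}
Put $\delta=h(W)-h(V)$. Under a feasible law, $Z'=W-V$ is distributed as $\sigma Z$, and
\[
h'(Z'\mid W,C)=h'(V\mid W,C)\ge h(V)-I(V;W).
\]
Since $I(V;W)=h(W)-h(\sigma Z)$, it follows that $I'(Z';W,C)\le\delta$. Also $\|V-C\|=\|Z'-(W-C)\|$. This proves~\eqref{eq:noise}.

We have $\delta\ge0$. As $\sigma\to0$, $W$ converges to $V$ in mean square. Lower semicontinuity of relative entropy with respect to a Gaussian law then gives $\limsup h(W)\le h(V)$, so $\delta\to0$. By Pinsker's inequality,
\[
D_{Z,d}(\delta)\ge\inf_b\E\min\{\|Z-b\|^p,t\}-t\sqrt{\delta/2}.
\]
Let $\sigma\to0$ and then $t\to\infty$, using Lemma~\ref{lem:trunc}. The estimators $W-\sigma b$ give the matching upper bound.

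\section{Proof of Proposition~\ref{prop:nak}}
\label{app:nak}
\emph{The bound $F_1$.} Regard $\bA$ as a vector in $\R^{2MN_\s}$, and let $s_i$ be the eigenvalues of $\bx\bx^\dagger/\sigma_\s^2$. The linear MMSE matrix $\mathbf L$ has eigenvalues $l(s_i)/2$, each repeated $2N_\s$ times. For $m\ge1$, the inverse Bayesian Fisher matrix $\bJ^{-1}$ has the same eigenvectors and eigenvalues $b(s_i)/2$.

For a feasible $P'$, let $\mathbf E$ be the covariance matrix of $\zeta=\bA-\E'[\bA\mid\bY_\s,C]$. The distortion is at least $\tr\mathbf E$. The quadratic moments preserve the error of linear estimators, so $\mathbf E\preceq\mathbf L$. For $m\ge1$, the score tests give $\E'[\zeta\psi^\tp]=-\bI$ and $\E'[\psi\psi^\tp]=\bJ$. Hence $\mathbf E\succeq\bJ^{-1}$ by the Cauchy--Schwarz inequality. The rate constraint gives
\[
\tfrac12\ln\det(2\pi\e\,\mathbf E)\ge h(\bA)-I_\s(\bx).
\]
Let $y_{ij}/2$, for $1\le j\le2N_\s$, be the diagonal entries of $\mathbf E$ in the common eigenbasis. Then $b(s_i)\le y_{ij}\le l(s_i)$. Hadamard's inequality and~\eqref{eq:Iup} give
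\[
\sum_{i,j}\ln\frac{y_{ij}}{\kappa\,l(s_i)}\ge0.
\]
For every $\theta>0$, therefore,
\[
\tr\mathbf E\ge\frac12\sum_{i,j}\Big[y_{ij}-\theta\ln\frac{y_{ij}}{\kappa\,l(s_i)}\Big]\ge N_\s\sum_i\phi_\theta(s_i).
\]

\emph{The bound $F_2$.} Let $m>1$. For an entry $z$ of $\bA$, the corresponding entry of $\xi$ in Corollary~\ref{cor:lin} is $2(m-1)z/|z|^2$. This map is injective, and its Jacobian has absolute value $4(m-1)^2|z|^{-4}$. Since $\E\ln|z|^2=\gamma_m+\ln(\omega/m)$,
\[
\frac{h(\xi)}{MN_\s}=\ln\frac{4\pi\e\,\kappa(m-1)^2m^2}{\omega}-2\gamma_m.
\]
Substituting this, $\det\bJ=\prod_i(2/b(s_i))^{2N_\s}$, and~\eqref{eq:Iup} into~\eqref{eq:lin2} gives $F_2$.

\emph{Convexity.} According as $\theta\ge l(s)$, $b(s)\le\theta\le l(s)$, or $\theta\le b(s)$, the function $\phi_\theta(s)$ equals, up to a constant,
\[
l(s),\qquad\theta\ln l(s),\qquad\text{or}\qquad b(s)+\theta\ln\frac{m+\omega s}{1+\omega s}.
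\]
The last case occurs only for $m\ge1$, and each expression is convex. The derivatives agree at the junctions because $y-\theta\ln y$ is stationary at $y=\theta$. Thus $\phi_\theta$ is convex, and $F_1$ is a supremum of continuous convex trace functions. In $F_2$, the first term is a convex trace function. The second is the exponential of a positive combination of negative log-determinants, so it is also continuous and convex.

\emph{Comparisons.} Dropping the constraints on $y$ gives $\phi_\theta(s)\ge\theta-\theta\ln(\theta/(\kappa l(s)))$. The choice $\theta=\kappa\prod_il(s_i)^{1/M}$ yields the first term of~\eqref{eq:old}, and $\theta\to0$ yields the second.

For~\eqref{eq:floor}, use this inequality at $\nu$ zero eigenvalues. At the others, use $\phi_\theta(s)\ge\theta\ln\kappa$, which follows from $0\le y\le l(s)$. Then
\[
\sum_i\phi_\theta(s_i)\ge\nu\theta-\nu\theta\ln(\theta/\omega)+M\theta\ln\kappa.
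\]
At $\theta=\omega\kappa^{M/\nu}$, the right side equals $\nu\omega\kappa^{M/\nu}$.

\end{document}
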